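\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\turn}{turn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Markus--Yamabe Theorem on Complete Planes with $\int K^+<\infty$,\\ and a Counterexample $C^0$-Close to the Hyperbolic Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems on a Riemannian surface whose covariant derivative is Hurwitz at every point. For a complete metric on the plane whose curvature has integrable positive part, we prove that an equilibrium of such a system is globally asymptotically stable. The negative curvature is unrestricted, so the result covers the hyperbolic plane and all complete surfaces of nonpositive curvature. The curvature hypothesis cannot be dropped: the conclusion fails for some smooth complete metrics arbitrarily $C^0$-close to the hyperbolic one.
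\end{abstract}

\section{Introduction}

Much of Lyapunov's theory carries over to a Riemannian manifold once the norm is replaced by the distance and the Jacobian by the covariant derivative $\nabla f$. Wu \cite{Wu} proved converse Lyapunov theorems in this way, and suggested that, topology aside, stability on Riemannian manifolds does not differ essentially from stability in Euclidean space. A converse theorem takes stability as its hypothesis. A harder test of the suggestion is a theorem that deduces global stability from $\nabla f$.

In this paper we consider the classical problem of this kind, posed in $\R^n$ by Markus and Yamabe \cite{MY}. \emph{If the eigenvalues of $\nabla f$ have negative real parts at every point, is an equilibrium of $\dot x=f(x)$ globally asymptotically stable?} The answer is negative in $\R^n$ for $n\ge3$ \cite{CEGHM}, so we ask the question on surfaces.

For the Euclidean plane, Olech \cite{Ol} reduced the problem to a lower bound for $|f|$ at infinity, which holds if $f$ is injective. Fe\ss ler \cite{Fe}, Glutsyuk \cite{Gl} and Guti\'errez \cite{Gu} gave the affirmative answer some thirty years later. Extensions such as \cite{FGR,PR} keep the flat metric. Riemannian metrics appear in the criteria of Hartman and Olech \cite{Ha,HO} and in contraction theory \cite{LS,SB}, but these use the symmetric part of $\nabla f$ or an assumed lower bound for $|f|$. On a curved surface injectivity of $f$ has no meaning. Values of $f$ can be compared by parallel transport, but the result depends on the path through the enclosed curvature, which on the hyperbolic plane is unbounded. We know of no published answer in that case.

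We prove two results. Here $K$ is the Gauss curvature and $K^+=\max(K,0)$.
\begin{enumerate}
\item The answer is affirmative for $C^1$ vector fields and every complete metric on the plane with $\int K^+dA<\infty$ (Theorem \ref{thm:MY}). No Lipschitz bound, spectral margin or lower curvature bound is needed.
\item The answer is negative for an explicit vector field and some smooth complete metrics arbitrarily $C^0$-close to the hyperbolic metric (Theorem \ref{thm:counter}).
\end{enumerate}
Thus negative curvature alone never destroys the Euclidean theorem, but the metric can destroy it without any change of topology.

The first proof borrows three ideas. The turning of a curve is compared with that of its image, as in \cite{Fe,Gl}. Tangencies with a foliation are pushed towards infinity, as in \cite{Gu}. The Gauss--Bonnet formula is applied to a shortest crosscut, as by Cohn-Vossen \cite{CV}. The new step is to use many foliations at once, with a subdivision argument that discards the negative curvature instead of estimating it. The second proof uses Gromov's convex integration \cite{Gr}, with the metric as the unknown.

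Section \ref{sec:pre} collects the geometric and dynamical preliminaries. Section \ref{sec:main} proves the stability theorem. Section \ref{sec:dis} gives its consequences and the counterexample.

\begin{notation}
$\X$: a connected surface with a smooth Riemannian metric; $\nabla$: the Levi-Civita connection; $\nabla f$: the endomorphism $v\mapsto\nabla_vf$; $d$: the distance; $\ell(\sigma)$: the length of $\sigma$; $B_x^r$: the open ball of radius $r$ about $x$; $dA$: the area form; $J$: rotation to the left by $\pi/2$. A \emph{complete plane} is a complete surface diffeomorphic to $\R^2$.
\end{notation}

\section{Preliminaries}\label{sec:pre}

\subsection{Curves and angles}

Let $f$ be a smooth vector field on an oriented plane $\X$ such that
\begin{equation}
\nabla f\text{ has no eigenvalue in }[0,\infty)\text{ at any point.}\label{S}
\end{equation}
Put $A=-\nabla f$ and $\rho=|f|$. Then $\det A>0$. Hence the zeros of $f$ are isolated and have index $1$. They are the only critical points of $\rho^2$, and are nondegenerate minima. A compact component of $\{\rho\le c\}$, $c>0$, is therefore a disc containing exactly one zero.

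Away from the zeros put $e=-f/\rho$ and $\alpha(v)=\langle\nabla_ve,Je\rangle$, so that
\[
Av=d\rho(v)\,e+\rho\,\alpha(v)\,Je .
\]
For $v\ne0$, let $\psi(v)\in\R/2\pi\mathbb Z$ be the angle from $e$ to $Av$, and let $\omega(v)$ be the angle from $v$ to $Av$. By \eqref{S}, $\omega$ is a continuous function with values in $(-\pi,\pi)$. When $v$ rotates to the left, $\psi(v)$ increases, and a half turn increases it by $\pi$. On a level curve of $\rho$ we have $\psi=\pi/2$ if the smaller values lie on the left, and $\psi=-\pi/2$ if they lie on the right.

Curves will be piecewise smooth and without cusps. At a corner we rotate the tangent through the exterior angle, which lies in $(-\pi,\pi)$. With this convention $\psi$, evaluated on the tangent, has a continuous real lift along any curve avoiding the zeros. Let $\Delta\psi$ be its increment. Let $\turn(\gamma)$ be the total geodesic curvature of $\gamma$, corners included, with left turns positive. The angle from $e$ to the tangent is $\psi-\omega$, so
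\begin{equation}
\turn(\gamma)=\int_\gamma\alpha+\Delta\psi-\Delta\omega.\label{turn}
\end{equation}
For a positively oriented Jordan curve enclosing $n$ zeros, the Poincar\'e--Hopf formula gives
\begin{equation}
\Delta\psi=2\pi(1-n).\label{index}
\end{equation}

For $L>0$, define a function and a vector field on $\{\rho>L\}$ by
\[
\psi_L=\arcsin(L/\rho),\qquad X_L=A^{-1}(\cos\psi_L\,e+\sin\psi_L\,Je).
\]
In the Euclidean case, $f$ maps the orbits of $X_L$ into lines tangent to the circle of radius $L$. Since $d\rho(X_L)=\cos\psi_L>0$, the function $\rho$ increases along orbits, and no forward orbit stays in a compact set. If $L>L'$, then $X_L$ points strictly to the left of $X_{L'}$, and
\begin{equation}
(L-L')/\rho\le\psi_L-\psi_{L'}<\pi/2.\label{gap}
\end{equation}
Finally, $d\psi_L=-\tan\psi_L\,d\rho/\rho$ gives
\begin{equation}
(\alpha+d\psi_L)(v)=\frac{|Av|}{\rho\cos\psi_L}\,\sin\big(\psi(v)-\psi_L\big).\label{mono}
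\end{equation}

\subsection{Stability notions}

Consider the system
\begin{equation}
\dot x=f(x),\label{sys}
\end{equation}
with $f$ of class $C^1$ and flow $\phi(t,x)$. We call $f$ \emph{Hurwitz at $x$} if both eigenvalues of $\nabla f(x)$ have negative real part, that is, if $\dv f<0$ and $\det\nabla f>0$ at $x$. We call $f$ \emph{Hurwitz} if this holds everywhere. Then \eqref{S} holds and every equilibrium is locally exponentially stable. An equilibrium is \emph{globally asymptotically stable} (GAS) if it is stable and every solution exists for all $t\ge0$ and converges to it.

The next lemma is Olech's argument \cite{Ol,HO} in intrinsic form. It needs no assumption on the curvature.

\begin{lemma}\label{lem:olech}
Let $x_*$ be a locally asymptotically stable equilibrium of \eqref{sys} on a complete plane. If $\dv f\le0$ and $|f|$ is bounded away from zero outside every neighborhood of $x_*$, then $x_*$ is GAS.
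\end{lemma}

\begin{proof}
The basin $\mathcal B$ of $x_*$ is open, and we show that its complement is open. Choose $r,c>0$ with $B_{x_*}^{3r}\subset\mathcal B$ and $|f|\ge c$ outside $B_{x_*}^r$. Let $\Phi_s$ be the flow of $Jf/|f|^2$, and let $x(t)$, $0\le t<t_+$, be a maximal solution outside $\mathcal B$. By completeness,
\[
F(t,s)=\Phi_s(x(t)),\qquad |s|<cr,
\]
is defined and avoids $B_{x_*}^{2r}$. It is an orientation preserving $C^1$ immersion, and $F^*(\iota_fdA)=ds+a\,dt$ with $a(t,0)=0$. Stokes' formula on rectangles shows that $a$ is nondecreasing in $s$. The pull back of $f$ is a positive multiple of $\partial_t-a\partial_s$. So along its orbit from $(0,s_0)$, the quantity $|s|$ does not increase and $t\to t_+$.

The image of this orbit is the whole forward orbit of $F(0,s_0)$. Otherwise the image would converge to a point outside $B_{x_*}^{2r}$. Applying $\Phi_{-s}$, we would find that $x(t)$ converges as $t\to t_+$. Its limit would be an equilibrium outside $\mathcal B$, and there is none. Hence $F(0,s_0)\notin\mathcal B$. The orbits of these points fill a neighborhood of $x(0)$.
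\end{proof}

\section{Global stability on complete planes}\label{sec:main}

In view of Lemma \ref{lem:olech}, we need a lower bound for $\rho$. Let $f$ be smooth and satisfy \eqref{S} on a complete plane, and let $f(x_*)=0$. Suppose that, for some $c>0$,
\begin{equation}
\text{the component $D\ni x_*$ of $\{\rho\le c\}$ is compact, and $\rho(x_1)<c$ for some $x_1\notin D$.}\label{bad}
\end{equation}
We will show that this is impossible when $\int K^+dA<\infty$.

Fix $c'\in(\rho(x_1),c)$, a smooth embedded arc $\Gamma_0$ from $x_*$ to $x_1$, a bounded open set $U\supset D\cup\Gamma_0$, and $T>\sup_U\rho$. For an integer $N$ to be chosen later, put
\begin{equation}
\mu=\frac{c-c'}{16T}<\frac1{16},\qquad\varepsilon=\frac\mu N,\qquad\delta=4T\varepsilon.\label{const}
\end{equation}
The numbers $c'+j\delta$, $1\le j\le2N$, are called \emph{levels}. For each level $L$, fix a regular value $h=h_L\in(L,L+\delta)$ of $\rho|_{\Gamma_0}$ with $\arcsin(L/h)>\pi/2-\varepsilon$. Note that $c'<h<c$.

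\subsection{Gates}

Let $C$ be a positively oriented smooth Jordan curve enclosing $\overline U$.

\begin{definition}[Gate]\label{def:gate}
An \emph{ascent} is an orbit segment of $X_L$, traversed forwards. A \emph{descent} is an orbit segment of $X_L$ traversed backwards, followed by an arc of $\{\rho=h\}$ with the smaller values on its right. Either part of a descent may be absent. A \emph{gate of level $L$} is a simple arc
\[
b=b_0c_1b_1\cdots c_nb_n,\qquad n\ge1,
\]
lying in $\{h\le\rho\le T\}$ and in the closed disc bounded by $C$, such that:
\begin{enumerate}
\item each $c_i$ is a nontrivial positively oriented arc of $C$, and $b$ meets $C$ only in these arcs;
\item $b_0$ is an ascent, $b_n$ is a descent, and every other $b_i$ is a descent followed by an ascent, one of which may be absent;
\item a continuous lift of $\psi$ along $b$ satisfies $\psi_L-\pi\le\psi\le\psi_L$.
\end{enumerate}
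The arcs $b_0$ and $b_n$, both oriented towards $C$, are the \emph{first wall} and the \emph{last wall} of $b$.
\end{definition}

At the start of a gate $\psi=\psi_L$. At its end $\psi\le\psi_L-\pi+\varepsilon$, by the choice of $h$. The following lemma is purely topological.

\begin{lemma}\label{lem:exist}
Assume \eqref{bad}. The curve $C$ can be chosen to enclose any given compact set and to have the following property. For each level $L$, and for one of the two orientations of $\X$, there is a gate of level $L$ with both endpoints in $U$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the orientation.} Let $D_h\subset D$ be the component of $\{\rho\le h\}$ containing $x_*$. Let $\Gamma$ be the part of $\Gamma_0$ from its last point in $D_h$ to the next point $y$ with $\rho=h$. Follow $\psi$ along $\Gamma$, starting in $(-\pi/2,\pi/2)$. Since $\rho$ decreases at $y$, the final value has modulus greater than $\pi/2$. Reversing the orientation of $\X$ changes its sign. We choose the orientation for which it is less than $-\pi/2$.

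Thicken $D_h\cup\Gamma$ to a closed disc $M\subset U$ that contains $(D_h\cup\Gamma)\setminus\{y\}$ in its interior and satisfies $M\setminus D_h\subset\{\rho\ge h\}$. Its boundary consists of a short arc of $\{\rho=h\}$ through $y$ and a smooth arc in $\{\rho>h\}$, joined at two convex corners.

\textbf{Step 2: a closed curve.} Perturb $C$ and this smooth arc into general position, for all levels at once. They are then transverse to $\{\rho=h\}$. Their tangencies with $X_L$ in $\{\rho\ge h\}$ are quadratic, finite in number, and off $\{\rho=h\}$. Call these tangencies, and the points of the two curves on $\{\rho=h\}$, special. We may also assume that no orbit segment in the disc bounded by $C$ contains two special points.

Let $Q$ be the union of $M$ and all points of $\{\rho\ge h\}$ whose forward $X_L$-orbit reaches $M$ within the closed disc bounded by $C$. This set is compact and connected, and $\rho<T$ on it. By the flow box theorem it is a surface with piecewise smooth boundary. Its outer boundary $\beta$, positively oriented, is a Jordan curve without cusps, made of finitely many edges of four kinds:
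\begin{enumerate}
\item[(a)] arcs of $C$ along which $X_L$ points inwards;
\item[(b)] arcs of $\{\rho=h\}$ with the smaller values on the right;
\item[(c)] orbit segments whose forward end is a tangency with $C$ or with $\partial M$, where they join an edge (a) or (d), respectively, without a corner;
\item[(d)] arcs of $\partial M$ along which $X_L$ points out of $M$.
\end{enumerate}
Put $\chi=\psi-\psi_L$ along $\beta$. Modulo $2\pi$, it lies in $[-\pi,0]$ on edges (a)--(c), and in $(0,\pi)$ inside edges (d). An endpoint of an edge (d) is a tangency, or a corner of $M$ where $\beta$ turns left, or the backward end of an edge (c) where $\beta$ turns right.

Every orbit starting on $\partial D_h$ leaves the disc bounded by $\beta$. Choose one, $\gamma$, that avoids the endpoints of the edges. It first meets $\beta$ inside an edge (d). Follow $\beta$ from this point, with $\chi\in(0,\pi)$ initially.

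\textbf{Step 3: within one turn, $\chi$ falls below $-\pi$, or $\beta$ reaches $y$ with $\chi<0$.} If $\beta$ encloses at least two zeros, the first alternative follows from \eqref{index}. Suppose it encloses only $x_*$. Then $y\in\beta$, since otherwise $\beta$ would enclose a second component of $\{\rho<h\}$, and with it a second zero.

Pass to the universal cover of the annulus between $\partial D_h$ and $\beta$. Take a lift of $\gamma$ and a disjoint lift of $\Gamma$ far ahead of it. Apply \eqref{index}, with $n=0$, to the quadrilateral between them. It shows that the value of $\psi$ on $\beta$ at $y$ exceeds the final value on $\Gamma$ by less than $\pi$. Complete turns of $\beta$ do not affect this, since they have $\Delta\psi=0$. The value on $\beta$ is thus less than $\pi/2$ and congruent to $-\pi/2$. So it is at most $-\pi/2$, and $\chi<0$.

\textbf{Step 4: the gate.} Stop when $\chi$ first falls below $-\pi$, or at $y$ in the second alternative, whichever comes first. Let $b$ be the part of this arc after the last time that $\chi>0$. Then $-\pi\le\chi\le0$ on $b$, so $b$ contains no edge (d). By the description of the endpoints in Step 2, $b$ starts on $\partial M$ with an edge (c) traversed forwards. It ends either at $y$, or on $\partial M$ with an edge (c) traversed backwards. Every edge (c) of $b$ has its tangency on $C$, since a tangency with $\partial M$ would put an edge (d) inside $b$. Therefore, among the edges of $b$, an edge (c) traversed forwards is followed by an edge (a), and one traversed backwards is preceded by an edge (a). This is the structure required in Definition \ref{def:gate}.
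\end{proof}

A curve disjoint from $C$ is in \emph{general position} with respect to some gates if it meets them transversally, away from all corners and from points common to two gates.

\begin{lemma}[Trimming]\label{lem:trim}
Let a curve $\sigma$ in general position separate the endpoints of a gate $b$ from $C$, within a domain containing $b$. Then some subarc of $b$ is a gate that has its endpoints on $\sigma$ and otherwise lies on the side of $C$.
\end{lemma}

\begin{proof}
Order the points of $b\cap\sigma$ along $b$. The first lies on an ascent and the last on a descent. So some point on an ascent is immediately followed by a point on a descent. Within each $b_i$ the descent precedes the ascent. Hence the subarc between these two points contains some $c_i$, and it is the required gate.
\end{proof}

\subsection{Gates on a common base}

Let $C_0$ be a positively oriented simple closed geodesic polygon that encloses $\overline U$ and is enclosed by $C$. We lift everything to the universal cover $S$ of the closed annulus between $C_0$ and $C$, keeping the same notation. Let $r(x)$ be the distance from $x_*$ to the projection of $x\in S$.

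A \emph{region} $H$ is one of the following:
\begin{itemize}
\item the strip $S$, whose \emph{base} $\sigma$ is the lift of $C_0$;
\item a closed disc in $S$ bounded by an arc of $C$, a first wall $W^-$, a last wall $W^+$, and a \emph{base} $\sigma$. Here $\sigma$ is a geodesic polygonal arc from $W^-$ to $W^+$, disjoint from $C$, meeting the walls at interior angles in $(0,\pi)$.
\end{itemize}
In both cases $H$ lies to the right of $\sigma$. A \emph{family} in $H$ is a nonempty set of gates in $H$, of distinct levels, such that $\sigma$ is in general position and meets each gate exactly at its endpoints.

A wall of such a gate cuts $H$ into a left and a right side, with the later part of $\sigma$ on the left. A gate leaves its first wall along $C$ in the positive direction. Being simple, it stays to the left of that wall. Likewise it lies to the right of its last wall. In particular it starts before it ends in the order of $\sigma$. We write $I(b)\subset\sigma$ for the interval between its endpoints.

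\begin{lemma}[Separation]\label{lem:sep}
Let $b,b'$ be distinct gates of a family, and let $P$ be a wall of $b'$ starting outside $I(b)$. Then $b\cap P=\emptyset$.
\end{lemma}

\begin{proof}
Let $L,L'$ be the levels of $b,b'$. At points of $P$ with $\rho\ge h_L$, the field $X_L$ points strictly to the left of $P$ if $L>L'$, and strictly to the right if $L<L'$. This includes a level arc of $P$, on which $\psi=\pi/2$ and which has $\rho\ge h_L$ only if $L<L'$.

Suppose $I(b)$ lies to the left of $P$. If $L>L'$, the first wall of $b$ cannot reach $P$, and the rest of $b$ lies further to the left. Now let $L<L'$. The disc bounded by $b$ and $I(b)$ lies to the left of $b$. By item 3 of Definition \ref{def:gate}, $X_L$ nowhere points out of this disc along $b$. Hence the forward orbit of any point of $b$ stays in the disc until it reaches $I(b)$, which it must do. An orbit starting on $P$ could not get to the left side. So $b\cap P=\emptyset$.

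Suppose $I(b)$ lies to the right of $P$. If $L>L'$, the argument with the disc applies again. If $L<L'$, the last wall of $b$ cannot reach $P$: its level arc has $\rho<h_{L'}$, and its remaining part is an orbit of $X_L$. The rest of $b$ lies further to the right.
\end{proof}

A family in a disc $H$ is \emph{full} if its intervals cover $\sigma$ and $W^\pm$ are walls of its gates. By Lemma \ref{lem:sep}, any family splits into full families, one for each component of $\bigcup I(b)$. The region of each is bounded by the walls at the two ends of that component. \emph{These regions are pairwise disjoint.}

\begin{lemma}[Splicing]\label{lem:splice}
Given a full family of $k$ gates, there is a simple arc $\gamma\subset H$ that starts along $W^-$, ends along $W^+$ reversed, meets $\sigma$ exactly at its two ends, and satisfies
\[
\int_\gamma\alpha+\Delta\psi\le-\pi+\varepsilon-4(k-1)\varepsilon .
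\]
\end{lemma}

\begin{proof}
Number the gates $b^1,\dots,b^k$ by their starting points. Their first walls $W_1,\dots,W_k$ are disjoint by Lemma \ref{lem:sep}. Start at the initial point of $W_1$. Having reached $W_i$, follow $b^i$. If it meets $W_{i+1}$, switch to $W_{i+1}$ at the first meeting.

Suppose that $i<k$ and $b^i$ misses $W_{i+1}$. Since the intervals cover $\sigma$, some $b^m$ with $m<i$ meets $W_{i+1}$. Before its first such point, it has a last point on the last wall of $b^i$. Follow $b^i$ to that point, switch to $b^m$, and switch again on reaching $W_{i+1}$. Similarly, if $b^k$ does not end at the end of $\sigma$, switch to the gate that does, at its last point on the last wall of $b^k$.

The part of $\gamma$ built at stage $i$ lies between $W_i$ and $W_{i+1}$ and meets $W_{i+1}$ only at its end. Within this part, the pieces of $b^i$ and $b^m$ are separated by the last wall of $b^i$. Hence $\gamma$ is simple. It has at least $k-1$ switches.

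Lift $\psi$ continuously along $\gamma$. While $\gamma$ follows a gate of level $L$, there is a unique function $\Psi\equiv\psi_L\pmod{2\pi}$ with $\Psi-\pi\le\psi\le\Psi$. By \eqref{mono}, $\alpha+d\Psi\le0$ there. Consider a switch from level $L$ to level $L'$, and mark the outgoing values by a prime. We claim that $\Psi'\le\Psi$.
\begin{itemize}
\item A first wall is reached from its right side. So $\gamma$ turns right, or goes straight on if the point lies on $C$. Hence $\Psi'=\psi'\le\psi\le\Psi$.
\item On leaving a descent, $\gamma$ goes weakly to the right of it. If $\rho>h_L$, the descent has $\psi=\Psi-\pi$, and $\Psi'\le\psi'+\pi\le\Psi$.
\item If $\gamma$ leaves a descent where $\rho=h_L$, then $L'<L$. Normalize the lift so that $\Psi=\psi_L$. Then $\psi'\le-\pi/2$, so $\Psi'\le\pi/2$. This forces $\Psi'\le\psi_{L'}<\Psi$.
\end{itemize}
Since $\Psi-\Psi'\equiv\psi_L-\psi_{L'}\pmod{2\pi}$, the claim and \eqref{gap} give $\Psi-\Psi'\ge\delta/T=4\varepsilon$. Thus $\int_\gamma\alpha+\Delta\Psi\le-4(k-1)\varepsilon$. Finally $\psi=\Psi$ at the start and $\psi\le\Psi-\pi+\varepsilon$ at the end.
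\end{proof}

\begin{lemma}[Straightening]\label{lem:straight}
Let $H$ be a disc region with base $\sigma$, and let $0<\lambda\le1/2$. Suppose that $r>R$ on $C$, and that
\begin{equation}
\ell(\sigma)/\lambda+r(\sigma(0))<R.\label{pen}
\end{equation}
Then there is a simple geodesic polygonal arc $\sigma'$ from $W^-$ to $W^+$ through the interior of $H$, in general position with respect to a given family, that also satisfies \eqref{pen} and has
\begin{equation}
\turn(\sigma')+\theta^-+\theta^+>\pi-2\lambda.\label{angles}
\end{equation}
Here $\theta^\pm\in(0,\pi)$ are its angles with $W^\pm$, measured on the side of $C$.
\end{lemma}

\begin{proof}
Minimize the left side of \eqref{pen} over the rectifiable paths from $W^-$ to $W^+$ in the compact set $H$. A minimizer lies in $\{r<R\}$, so it misses $C$. Since $r$ is $1$-Lipschitz and $\lambda<1$, it meets the walls only at its ends. It is a shortest path between its ends. Hence it is a simple geodesic polygonal arc that bends only around vertices of $\sigma$, and there it turns left.

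Sliding an endpoint towards $C$ and using the first variation of arc length gives $\cos\theta^-\le\lambda$ and $\cos\theta^+\le0$. So the left side of \eqref{angles} is at least $\pi-\arcsin\lambda>\pi-2\lambda$. Also $\theta^\pm<\pi$, because the corners of $H$ on the walls and off $C$ are convex, and at other points the endpoint can slide both ways.

Now subdivide the minimizer into short segments. Move its endpoints slightly towards $C$ along the walls and its other vertices slightly into the interior of $H$, in a generic way. The strict inequalities persist.
\end{proof}

\subsection{The stability theorem}

\begin{theorem}\label{thm:gap}
Let $\X$ be a complete plane with $\int_\X K^+dA<\infty$. Let $f$ be a $C^1$ vector field satisfying \eqref{S}, with $f(x_*)=0$. Then $|f|$ is bounded away from zero outside every neighborhood of $x_*$. In particular, $x_*$ is the only zero of $f$.
\end{theorem}

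\begin{proof}
We first let $f$ be smooth and show that \eqref{bad} leads to a contradiction.

\textbf{Step 1: the constants.} The number $\mu$ in \eqref{const} does not depend on $N$. Choose $C_0$ so that the integral of $K^+$ over its exterior is less than $\mu/4$. Put $\ell_0=2\ell(C_0)$ and $r_0=\max_{C_0}r$, and choose
\[
R>2(\ell_0/\mu+\ell_0+r_0).
\]
The closure of $B_{x_*}^R$ is compact, so $|\omega|\le\pi-\omega_0$ over it for some $\omega_0>0$. Now choose $N$ so large that
\begin{equation}
2\varepsilon\le\omega_0.\label{N}
\end{equation}
Finally take $C$ from Lemma \ref{lem:exist}, enclosing the closure of $B_{x_*}^R$. One orientation of $\X$ serves at least $N$ of the $2N$ levels. We keep that orientation and $N$ such gates.

For a family of $k$ gates in a disc region $H$ with base $\sigma$, define
\[
E=\frac1{k\varepsilon}\Big(\ell(\sigma)+R\int_HK^+dA\Big)+\ell(\sigma)+r(\sigma(0)).
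\]
When the family is split into full families, at least one of them has no larger $E$. Indeed, their bases and regions are disjoint and their numbers of gates add up to $k$, so the first term does not increase for one of them. The sum of the other two terms does not increase on passing to a subarc.

\textbf{Step 2: some full family has $E<R$.} Perturb $C_0$ into general position, keeping the strict inequalities of Step 1, and trim the gates at $C_0$. Lift them to $S$ with their starting points in one period of the base. Distinct lifts of a gate are disjoint, so its interval is shorter than a period. Hence all the intervals lie within two periods of the earliest starting point.

Split this family into full families. Their bases have total length at most $\ell_0$. By Lemma \ref{lem:sep} and the disjointness of lifts, their regions lie between the earliest wall and its translate by two periods. That set covers the annulus twice, so the regions carry at most $\mu/2$ of positive curvature in total. Since $N\varepsilon=\mu$, one of the full families has
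\[
E\le\ell_0/\mu+R/2+\ell_0+r_0<R .
\]

\textbf{Step 3: a minimal family.} Among all full families with $E<R$, choose one whose gates contain the least total number of arcs $c_i$. Let $k\le N$ be its number of gates. From $E<R$ we get
\begin{equation}
\int_HK^+dA<k\varepsilon.\label{small}
\end{equation}
Apply Lemma \ref{lem:straight} with $1/\lambda=1+1/(k\varepsilon)$, and with $R$ reduced by the curvature term of $E$. Note that $\lambda<k\varepsilon\le\mu$. The part of $H$ beyond the resulting arc $\sigma'$ is a region with base $\sigma'$. Trimming the gates at $\sigma'$ gives a family in it with $E<R$.

Splitting this family gives a full family with $E<R$. By minimality, no gate and no arc $c_i$ has been lost. So the new intervals have connected union, and the new walls are terminal segments of the old ones. As $\sigma'$ meets $W^\pm$ only at its ends, the trimmed gates form a full family with base $\sigma'$.

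\textbf{Step 4: the contradiction.} Let $\gamma$ be given by Lemma \ref{lem:splice} for this family. Its endpoints lie over $B_{x_*}^R$, so \eqref{turn} gives
\[
\turn(\gamma)\le-\pi+\varepsilon-4(k-1)\varepsilon+2(\pi-\omega_0)=\pi-4k\varepsilon+5\varepsilon-2\omega_0 .
\]
Let $G\subset H$ be the disc between $\gamma$ and $\sigma'$. The Gauss--Bonnet formula, \eqref{angles} and \eqref{small} give
\[
\turn(\gamma)=\turn(\sigma')+\theta^-+\theta^+-\int_GK\,dA>\pi-3k\varepsilon .
\]
Hence $2\omega_0<(5-k)\varepsilon\le4\varepsilon$, contrary to \eqref{N}. So \eqref{bad} is impossible.

\textbf{Step 5: conclusion for $C^1$ fields.} Let $O$ be any small closed disc about $x_*$ containing no other zero, and put $4a=\min_{\partial O}|f|$. Condition \eqref{S} is open. Approximation in the fine $C^1$ topology therefore gives a smooth $\tilde f$ that satisfies \eqref{S} and $|\tilde f-f|<a$ on $\X$. The component of $\{|\tilde f|\le2a\}$ containing $x_*$ lies in $O$, so it is compact and contains a zero of $\tilde f$. By Steps 1--4, $|\tilde f|\ge2a$ outside $O$. Thus $|f|\ge a$ outside $O$.
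\end{proof}

\begin{theorem}\label{thm:MY}
Let $\X$ be a complete plane with $\int_\X K^+dA<\infty$, and let $f$ be a $C^1$ Hurwitz vector field with an equilibrium $x_*$. Then $x_*$ is GAS.
\end{theorem}

\begin{proof}
The equilibrium is locally exponentially stable, $\dv f<0$, and \eqref{S} holds. Apply Theorem \ref{thm:gap} and Lemma \ref{lem:olech}.
\end{proof}

\begin{remark}
The region $H$ may contain any amount of negative curvature. Subdivision discards whatever lies between the full families, and the rest enters Step 4 with the favorable sign.
\end{remark}

\section{Discussions and applications}\label{sec:dis}

\subsection{Nonpositive curvature and Lyapunov functions}

When $K\le0$, no assumption on the topology is needed.

\begin{corollary}\label{cor:neg}
Let $\X$ be a complete surface with $K\le0$, and let $f$ be a $C^1$ Hurwitz vector field with an equilibrium $x_*$. Then $\X$ is a plane and $x_*$ is GAS.
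\end{corollary}

\begin{proof}
The universal cover is a complete plane with $K^+=0$. Every point above $x_*$ is a zero of the lifted field, so the covering is trivial by Theorem \ref{thm:gap}. Now apply Theorem \ref{thm:MY}.
\end{proof}

We also obtain a global coordinate-free Lyapunov function. As in \cite{Wu}, it is an integral along the flow, but stability is no longer a hypothesis.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:MY} or Corollary \ref{cor:neg}, the function
\[
V(x)=\int_0^\infty|f(\phi(t,x))|\,dt
\]
is continuous, vanishes at $x_*$, and satisfies $V(x)\ge d(x,x_*)$. Its derivative along the flow is $-|f|$, which is bounded above by a negative constant outside every neighborhood of $x_*$.
\end{corollary}

\begin{proof}
The equilibrium is GAS and locally exponentially stable, so the integral converges uniformly on compact sets. It is the length of a curve from $x$ to $x_*$. The last statement follows from the flow property and Theorem \ref{thm:gap}.
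\end{proof}

\subsection{A counterexample near the hyperbolic metric}

We now show that completeness alone is not enough. We use the basic theorem of convex integration in one coordinate direction, in its relative form; see \cite[\S2.4]{Gr} and \cite[Chapters 3--4]{Sp}.

\begin{lemma}[Gromov]\label{lem:CI}
Let $\Omega$ be a closed rectangle with coordinates $(t,z)$, let $\mathcal R\subset\Omega\times(\R^m)^3$ be open, and let $g:\Omega\to\R^m$ be smooth. Put
\[
\mathcal R_x=\{w:(x,g(x),\partial_tg(x),w)\in\mathcal R\}.
\]
Suppose that each $\mathcal R_x$ is connected and contains $\partial_zg(x)$ in its convex hull. Suppose also that there is a continuous selection $w(x)\in\mathcal R_x$ equal to $\partial_zg$ near $\partial\Omega$. Then there are smooth maps $\tilde g$, arbitrarily $C^0$-close to $g$ and equal to $g$ near $\partial\Omega$, with $(x,\tilde g,\partial_t\tilde g,\partial_z\tilde g)\in\mathcal R$ for all $x\in\Omega$.
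\end{lemma}

\begin{lemma}\label{lem:flex}
Let $f$ be a smooth vector field on a surface $(\X,g_0)$ with $\dv f<0$. Suppose that $f$ is Hurwitz at every point where $f$ and $\grad|f|^2$ are linearly dependent. Then for every continuous $\eta:\X\to(0,1/2]$ there is a smooth metric $g$ with $(1-\eta)g_0\le g\le(1+\eta)g_0$ for which $f$ is Hurwitz everywhere.
\end{lemma}

\begin{proof}
For a metric $g$ put $u_g=g(f,f)/2$. On the open set $O$ where $f$ and $\grad u_{g_0}$ are independent, use $g_0$ to define
\[
\tau=\frac f{|f|}-\frac{\grad u_{g_0}}{|\grad u_{g_0}|}.
\]
This field is nowhere parallel to $f$, and it stays fixed from now on. Call a metric $g$ \emph{admissible} if
\[
\dv_gf<0,\qquad g(f,\tau)>0,\qquad du_g(\tau)<0\qquad\text{on }O .
\]
The metric $g_0$ is admissible.

The set where $f$ is not Hurwitz for $g_0$ is closed and lies in $O$. Cover it by the interiors of compact sets $P_i\subset\operatorname{int}\Omega_i$, where the $\Omega_i\subset O$ are coordinate rectangles with $\tau=\partial_t$ that form a locally finite family in $\X$. Define the closed sets
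\[
Y_0=\X\setminus\bigcup_i\operatorname{int}P_i,\qquad Y_i=Y_{i-1}\cup P_i .
\]
We construct admissible metrics $g_i$ for which $f$ is Hurwitz on $Y_i$, each by an arbitrarily $C^0$-small change of $g_{i-1}$ inside $\Omega_i$. By local finiteness, their limit proves the lemma.

On $\Omega_i$, let $\mathcal R$ be the set of $1$-jets of metrics that are admissible and that make $f$ Hurwitz if the base point lies in $Y_i$. This set is open. Near $\partial\Omega_i$ it contains the jets of $g=g_{i-1}$. We check the hypotheses of Lemma \ref{lem:CI}.

Fix $x$, $g(x)$ and $\partial_tg(x)$, and let $\partial_zg(x)$ vary. The endomorphism $B=\nabla f$ depends affinely on $\partial_zg$. This dependence is injective, because the symmetric part of $B$ is half the Lie derivative of $g$ along $f$, which contains $\partial_zg$ with the coefficient $dz(f)\ne0$. On the other hand, $g(B\tau,f)=\partial_tu_g$ does not depend on $\partial_zg$. Take a $g$-orthonormal basis whose first vector is a positive multiple of $\tau$, and write $f=(f_1,f_2)$, so that $f_1>0$. By counting dimensions, $B$ ranges over the whole affine space
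\begin{equation}
B_{11}f_1+B_{21}f_2=\partial_tu_g/|\tau|<0.\label{slice}
\end{equation}
For $x\notin Y_i$, the set $\mathcal R_x$ is the half-space $\tr B<0$ of this space. For $x\in Y_i$, it is the set $\tr B<0<\det B$.

For each first column satisfying \eqref{slice}, the second columns with $\tr B<0<\det B$ form an open convex set. This set is nonempty: if $B_{21}\ne0$, we can make the determinant positive by the choice of $B_{12}$, and if $B_{21}=0$, then $B_{11}<0$. The first column ranges over a line, so $\mathcal R_x$ is connected. Keeping the actual first column and choosing the second by a partition of unity gives the selection $w$.

For the convex hull, choose $s$ so large that
\[
B'=\begin{pmatrix}f_2&s\\-f_1&-f_2\end{pmatrix}
\]
has positive determinant. Adding a multiple of $B'$ preserves \eqref{slice} and the trace. So if $\tr B<0$, both $B+\kappa B'$ and $B-\kappa B'$ lie in $\mathcal R_x$ for large $\kappa$, and $B$ is their midpoint. Lemma \ref{lem:CI} now gives $g_i$.
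\end{proof}

\begin{theorem}\label{thm:counter}
Let $g_0=(dx^2+dy^2)/y^2$ be the hyperbolic metric on $\X=\{y>0\}$. Let $\zeta$ be a smooth function on $\R^2$, supported in $[-\frac12,\frac12]^2$, with $\zeta(0,0)=4$. For sufficiently small $\nu>0$, the vector field
\[
f=y^2\big[(2-y+e^{-x})\,\partial_x+\nu\,(3-y-\zeta)\,\partial_y\big]
\]
has the following properties.
\begin{enumerate}
\item Its only equilibrium is $(0,3)$, and one of its forward orbits leaves every compact set.
\item For every continuous $\eta:\X\to(0,1/2]$, it is Hurwitz for some smooth complete metric $g$ with $(1-\eta)g_0\le g\le(1+\eta)g_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $f=y^2F$ and $F=(q,p)$.

\textbf{Item 1:} On the support of $\zeta$ we have $q>0$. Elsewhere $q=p=0$ only at $(0,3)$. The field $F$ is smooth on $\R^2$, and $F(0,0)=(3,-\nu)$. So an orbit of $F$ arrives at the origin from $\{y>0\}$. After reparametrization it is a forward orbit of $f$ that tends to the ideal boundary.

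\textbf{Item 2:} Any metric within the stated bounds is complete, so it suffices to check the hypotheses of Lemma \ref{lem:flex}. For small $\nu$,
\[
\dv f=y^2(q_x+p_y)=-y^2\big(e^{-x}+\nu(1+\zeta_y)\big)<0 .
\]
Put $u=|f|^2/2=y^2(q^2+p^2)/2$. Then $\grad u=y^2(u_x,u_y)$.

The determinant of $F$ and $y^{-1}(u_x,u_y)$ extends smoothly to $[-\frac12,\frac12]\times[0,\frac12]$. For $\nu=0$ it equals $q^2(q-y)>0$. So for small $\nu$, the vectors $f$ and $\grad u$ are independent at all points of $\X$ in this rectangle.

Outside the rectangle $\zeta=0$. At the equilibrium, $\nabla f$ has the eigenvalues $-9$ and $-9\nu$. At any other point of dependence, $\grad u=\lambda f$ for some $\lambda$. Since $\grad u=(\nabla f)^{T}f$, the eigenvalues of $\nabla f$ are $\lambda$ and $\dv f-\lambda$. If $q\ne0$, the equation $u_x=\lambda q$ gives
\[
\lambda=-y^2e^{-x},\qquad\dv f-\lambda=-\nu y^2 .
\]
If $q=0$, then $y=2+e^{-x}>2$, and $u_y=\lambda p$ gives
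\[
\lambda=\nu y(3-2y),\qquad\dv f-\lambda=-y\big[y(y-2)-\nu(y-3)\big].
\]
For $\nu\le1$ all these numbers are negative.
\end{proof}

\begin{remark}
By Theorem \ref{thm:MY}, the metrics of Theorem \ref{thm:counter} have $\int K^+dA=\infty$. No compactly supported change of the hyperbolic metric, however large, admits a counterexample. Yet a change that decays at any prescribed rate in the $C^0$ sense can admit one.
\end{remark}

\section{Concluding remarks}

The Markus--Yamabe theorem holds on every complete plane with $\int K^+dA<\infty$ and on every complete surface with $K\le0$. It fails on some complete planes that are bi-Lipschitz equivalent to the hyperbolic plane with constant arbitrarily close to $1$. For global stability criteria, the Riemannian and Euclidean theories therefore differ even when the topology is the same. We have not shown that every complete plane with $\int K^+dA=\infty$ carries a counterexample, nor that a counterexample can have bounded curvature. Both questions are left open.

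\end{document}
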